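# Weakly Consistent Gradient Methods Avoid Saddle Points: A Unified Analysis with a Sharp Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent from a random point almost surely does not converge to a strict saddle. Known extensions to parallel methods need injected noise, or a fixed communication pattern together with a randomized state for the whole system. We prove saddle avoidance for noiseless methods whose workers start at one common random point and communicate on an arbitrary oblivious schedule. Our results include: (1) a single parameter $\tau_*$, the effective staleness, such that every step size $\alpha<1/(L\tau_*)$ is safe; (2) guarantees for asynchronous gradient and block descent, incremental aggregated gradients, momentum started at rest, and gradient tracking on time-varying directed networks; and (3) counterexamples for every step size above the threshold. For delays at most $\tau$ the threshold is $\alpha L=\tau^\tau/(\tau+1)^{\tau+1}$. If stale information fades more slowly than exponentially, no constant step size is safe.

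## 1 Introduction

A *strict saddle* of a function $f$ is a critical point at which the Hessian has a negative eigenvalue. If $f\in C^2$ has an $L$-Lipschitz gradient and $\alpha<1/L$, the starting points from which gradient descent converges to a strict saddle form a Lebesgue null set [2, 3, 4]. This theorem turns information about a nonconvex landscape into a guarantee for an unmodified algorithm.

At scale, gradients are computed from stale or inconsistent copies of the model. Convergence to critical points has long been understood in this setting [13, 14]. However, the stable manifold argument that rules out saddles meets three obstacles.

1. Delays and networks change over time, so there is no single map to linearize.
2. Overwriting a cache or averaging two models is not invertible, so null sets need not pull back to null sets.
3. Workers normally start from the same model. Such states form a null set in the state space of the system, so a theorem about almost every state says nothing about them.

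This leads to the question: *Does one random starting point suffice to avoid strict saddles under weak consistency, and for which step sizes?*

We answer it using the main idea of MixML, due to Lu, Nash and De Sa [1]. They treat communication as a sequence of linear operators with a mixing time, follow the consensus state, and charge the error of each local view to earlier updates. They use this to bound gradient norms along one run. We apply it to the *difference of two runs*, in which case it controls the geometry of the set of starting points.

We make the following contributions.

- We summarize a protocol by its effective staleness $\tau_*$, which is $O(t_{\rm mix})$ in the model of [1]. (Section 3)
- We give a criterion for saddle avoidance that needs neither a fixed map nor invertible communication. (Section 4)
- We prove avoidance whenever $\alpha L\tau_*<1$, and extend the result to gradient tracking on time-varying directed networks. Saddles may be degenerate and non-isolated. (Section 5)
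- We show that avoidance can fail whenever $\alpha L\tau_*>1$, and that the schedule must be oblivious. (Section 6)

## 2 Related Work

**Saddle Avoidance from Random Initialization.** The sequential theory covers gradient and cyclic block descent [2, 4], non-isolated saddles [3], vanishing step sizes [5], and coordinate descent with random coordinates and step sizes [6]. For the heavy-ball method, [7, 8] show that the bad *pairs* of initial iterates form a null set, which leaves out the usual start at rest. The closest parallel results are those of Hong, Razaviyayn and Lee [9] and Daneshmand, Scutari and Kungurtsev [10]. Both use a fixed network and randomize the initial state across the workers. Other works escape saddles through gradient noise [11] or added perturbations [12]. We know of no earlier noiseless guarantee for arbitrary bounded delays or time-varying networks.

**Analysis of Weak Consistency.** First-order guarantees are known for asynchronous methods [13, 14], incremental aggregated gradients [15], and gradient tracking on time-varying networks [16, 17]. Following a virtual iterate goes back at least to [13], and [1] does so for general linear protocols. Lyapunov functions that store recent steps are also standard [14].

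**Equations with Small Delays.** Ryabov and Driver showed that differential equations with a small delay reduce to ordinary ones; see [18, 19]. Our Lemma 2 is a discrete estimate of this type, and a related invariant manifold for momentum appears in [20]. The constant $\tau^\tau/(\tau+1)^{\tau+1}$ is the classical oscillation threshold for delay difference equations [21], and the first step of our counterexample adapts that argument. Detecting instability with an indefinite quadratic form is classical too [22]. The main new step is to show that, up to this exact threshold, the $d$-dimensional family of runs with a common start always meets the unstable cone.

## 3 Modeling Parallel Descent

Norms on $\mathbb R^d$ are Euclidean, and matrices carry the operator norm. As in [1], we serialize the computation events. Event $t$ contributes an update $\Delta_t\in\mathbb R^d$, and the *consensus state* is $x_t=x_0+\sum_{s<t}\Delta_s$.

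### 3.1 Characterizing Communication

Event $t$ sees *local views* $u_{t,1},\dots,u_{t,m}$, from which parts of earlier updates are missing:

$$u_{t,i}=x_t-\sum_{k=1}^{t}K_{t,i,k}\,\Delta_{t-k}.\tag{1}$$

In particular, all views start at $x_0$.

**Assumption 1 (Staleness profile).** The matrices $K_{t,i,k}$ do not depend on $x_0$, and $\|K_{t,i,k}\|\le w_k$.

The *effective staleness* of the profile $w$ is

$$\tau_*=\inf_{0<\varepsilon<1}F(\varepsilon),\qquad F(\varepsilon)=\frac1\varepsilon+\sum_{k\ge1}\frac{w_k}{(1-\varepsilon)^k}.$$

Perfect communication has $\tau_*=1$. In general, $\tau_*$ is finite exactly when $w_k$ decays exponentially.

To relate this to [1], let the system have a state $X_t$ in a normed space. Let $\iota$ be a linear map that copies a model into the system and $\Pi$ a linear map that extracts the consensus, with $\Pi\iota=I$. Put $M_\infty=\iota\Pi$. The system evolves by

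$$X_0=\iota x_0,\qquad X_{t+1}=M_t(X_t+S_t\Delta_t),\qquad u_{t,i}=P_{t,i}X_t.$$

The linear write and read operators satisfy $\Pi S_t=I$, $P_{t,i}\iota=I$ and $\|P_{t,i}\|\|S_s\|\le b$. The communication assumptions of [1] are:

- $M_tM_\infty=M_\infty M_t=M_\infty$;
- any $t_{\rm mix}$ consecutive operators shrink $\|X-M_\infty X\|$ by at least half, for every $X$;
- every product of consecutive operators has norm at most $\xi$.

**Lemma 1.** *Such a system has the form (1), with $w_k=b\xi(1+\xi)2^{-\lfloor k/t_{\rm mix}\rfloor}$ and $\tau_*\le(4+8b\xi(1+\xi))\,t_{\rm mix}$.*

**Communication case studies.**

*I. Gossip and local steps.* Lemma 1 applies when workers share an objective and average their models on a schedule with finite mixing time. The averaging matrices may be singular.

*II. Bounded delays.* Suppose a read can miss any coordinates of any of the last $\tau$ updates. Then $K_{t,i,k}$ is diagonal with entries in $\{0,1\}$, and $w_k=\mathbf 1\{k\le\tau\}$. Here $F(\varepsilon)=\varepsilon^{-1}(1-\varepsilon)^{-\tau}$, so

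$$\tau_*=(\tau+1)^{\tau+1}/\tau^\tau<e(\tau+1).$$

*III. Momentum.* A momentum buffer also delivers updates late. For $0<\beta<1$, consider

$$y_{t+1}=y_t+\beta(y_t-y_{t-1})-s\nabla f(u_t),\qquad y_{-1}=y_0.$$

Put $x_t=y_t+\frac{\beta}{1-\beta}(y_t-y_{t-1})$. Then $\Delta_t=-\frac{s}{1-\beta}\nabla f(u_t)$ and $x_t-y_t=\sum_k\beta^k\Delta_{t-k}$. Thus $x_t$ converges if and only if $y_t$ does, and the limits agree.

- The heavy-ball method has $u_t=y_t$. So $w_k=\beta^k$ and $\tau_*=(1+\sqrt\beta)^2/(1-\beta)$.
- Nesterov's method has $u_t=y_t+\beta(y_t-y_{t-1})$. So $w_k=\beta^{k+1}$ and $\tau_*=(1+\beta)^2/(1-\beta)$.

### 3.2 Characterizing Computation

Let $f=\sum_{i=1}^m f_i$, where $f_i\in C^2(\mathbb R^d)$, $\|\nabla^2f_i\|\le L_i$ everywhere, and $L=\sum_iL_i$. The update is

$$\Delta_t=-\alpha D_t\sum_{i=1}^m\nabla f_i(u_{t,i}).\tag{2}$$

**Assumption 2 (Every direction is updated).** The symmetric matrices $0\preceq D_t\preceq I$ do not depend on $x_0$. For some constant $B$, time splits into consecutive finite *windows* $J$ with

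$$\sum_{s\in J}D_s\succeq I,\qquad\sum_{s\in J}\|D_s\|\le B.$$

Gradient descent has $m=1$ and $D_t=I$. Taking $m>1$ gives incremental aggregated gradients. Coordinate projections $D_t$ give block descent in any order that visits every block in each period of $B$ steps. The choice $D_t=(\alpha_t/\alpha)I$ allows any step sizes $0\le\alpha_t\le\alpha$ with $\sum_t\alpha_t=\infty$.

## 4 A General Proof Approach

Take two runs $x_t,x_t'$ with the same schedule. Put $v_t=x_t'-x_t$ and $\delta_t=v_{t+1}-v_t$, with $\delta_t=0$ for $t<0$. Let $H_{t,i}$ be the average of $\nabla^2f_i$ over the segment from $u_{t,i}$ to $u'_{t,i}$. Set $H_t=\sum_iH_{t,i}$ and $N_{t,k}=\sum_iH_{t,i}K_{t,i,k}$. Then (1) and (2) give

$$\delta_t=-\alpha D_t\Big(H_tv_t-\sum_{k=1}^tN_{t,k}\delta_{t-k}\Big),\qquad\|H_t\|\le L,\quad\|N_{t,k}\|\le Lw_k.\tag{3}$$

We call any linear recursion of this form an *$(L,w)$-system*. Its matrices $H_t$ need not be symmetric, and a solution is determined by $v_0$. Throughout this section, Assumption 2 holds and $\alpha L\tau_*<1$.

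The first lemma shows that two runs never merge, even if communication destroys information.

**Lemma 2.** *There is $\varepsilon\in(0,1)$ such that, with $\rho=1-\varepsilon$,*

$$\alpha LF(\varepsilon)=1,\qquad\chi:=\varepsilon^2\sum_kkw_k\rho^{-k}<1.$$

*Every solution of an $(L,w)$-system satisfies $\|\delta_t\|\le\varepsilon\|v_t\|$. Hence $v_0\mapsto v_t$ is invertible, and $\|\delta_{t-j}\|\le\varepsilon\rho^{-j}\|v_t\|$ for $j\ge0$.*

Put $W=\sum_kw_k\rho^{-k}$, and fix $\zeta>0$ with $(1+\zeta)\chi<1$ and $\zeta W\le\frac12$. Let $H$ be a symmetric matrix with $\|H\|\le L$ and a negative eigenvalue. For $\mu>0$ define

$$Q_t=\tfrac12v_t^\top(H+\mu I)v_t+\tfrac{(1+\zeta)L}{2}R_t,\qquad R_t=\sum_{k\ge1}w_k\rho^k\sum_{j=1}^k\|\delta_{t-j}\|^2.$$

The cone $\{Q_t<0\}$ takes the place of the unstable eigenspace in the sequential proof.

**Lemma 3.** *There is $\mu>0$, depending only on $\alpha,L,w,B,H$, such that the following hold for every $(L,w)$-system with $\|H_t-H\|\le\mu$ for all $t\ge t_1$.*

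*(a) If a solution has $Q_t<0$ at the start $t\ge t_1$ of a window, then it is unbounded.*

*(b) For every sufficiently large $t$, some solution has $Q_t<0$.*

Together, the two parts give our criterion.

**Lemma 4.** *Let $H$ and $\mu$ be as in Lemma 3, and let $A\subset\mathbb R^d$ be a closed set of starting points. Suppose that for all $x,x'\in A$, the difference of the two runs is bounded and solves an $(L,w)$-system. Suppose also that the coefficients of this system are continuous in $(x,x')$ and satisfy $\|H_t-H\|\le\mu$ for $t\ge t_1$. Then $A$ is a null set.*

## 5 Applications

### 5.1 Asynchronous and Momentum Methods

**Theorem 1.** *Under Assumptions 1 and 2, if $\alpha L\tau_*<1$, then the set of $x_0$ from which (1)–(2) converges to a strict saddle of $f$ is a null set.*

By Fubini's theorem, the conclusion extends to random schedules that are independent of $x_0$ and satisfy the assumptions almost surely. For $w=0$ the condition is the sequential one, $\alpha<1/L$. The case studies give these ranges.

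| Method | Strict saddles are avoided if |
|---|---|
| Any protocol of Lemma 1 | $\alpha L<\big[(4+8b\xi(1+\xi))\,t_{\rm mix}\big]^{-1}$ |
| Gradient, block or aggregated gradient descent with delays at most $\tau$ | $\alpha L<\tau^\tau/(\tau+1)^{\tau+1}$ |
| Heavy ball from rest | $sL<(1-\sqrt\beta)^2$ |
| Nesterov's method from rest, constant $\beta$ | $sL<(1-\beta)^2/(1+\beta)^2$ |

**Corollary 1.** *Suppose in addition that $f$ is coercive, and that each critical point is isolated and is either a local minimizer or a strict saddle. Then for almost every $x_0$, the consensus state and all views converge to a local minimizer.*

### 5.2 Gradient Tracking on Time-Varying Directed Networks

Now let $f=\frac1n\sum_{i=1}^nf_i$, where worker $i$ knows only $f_i\in C^2$ and $\|\nabla^2f_i\|\le L$. Let $C_t$ be nonnegative column-stochastic matrices that do not depend on $x_0$. The Push-DIGing method [16] keeps arrays with one row per worker:

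$$Z_{t+1}=C_t(Z_t-\alpha Y_t),\qquad\phi_{t+1}=C_t\phi_t,\qquad Y_{t+1}=C_tY_t+G_{t+1}-G_t.$$

Here $u_{t,i}=Z_{t,i}/\phi_{t,i}$ and $G_{t,i}=\nabla f_i(u_{t,i})$. The method starts from $Z_{0,i}=x_0$, $\phi_0=\mathbf 1$ and $Y_0=G_0$.

**Assumption 3 (Network mixing).** In every product of $t_{\rm mix}$ consecutive matrices, any two columns are within total variation distance $\frac12$. Also, $\phi_{t,i}\ge\nu>0$ for all $t,i$.

This holds for the uniformly strongly connected graph sequences of [16]. Doubly stochastic matrices have $\nu=1$.

**Theorem 2.** *Under Assumption 3, if $\alpha\le\nu/(256Lt_{\rm mix}^2)$, then the set of $x_0$ from which the workers converge to a common strict saddle of $f$ is a null set.*

Compared with [10], the network may change at every step, its matrices may be singular, and only $x_0$ is random.

## 6 Counterexamples

**The threshold is sharp.** Avoidance fails above the threshold even for a time-invariant protocol in the plane.

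**Theorem 3.** *Let $1\ge w_1\ge w_2\ge\dots\ge0$, with $w_1>0$ and $\sum_kw_k<\infty$. Take $m=1$, $D_t=I$ and $K_{t,1,k}=w_kI$. If $\alpha L\tau_*>1$, there is $f\in C^\infty(\mathbb R^2)$, bounded below and with $\|\nabla^2f\|\le L$, such that the runs from a nonempty open set converge to a nondegenerate strict saddle.*

So none of the last three constants in the table can be increased. For example, heavy ball from rest with $\beta=0.9$ can fail at $s=0.003/L$. The random initial velocity in [7, 8] therefore cannot simply be dropped.

The theorem includes the case $\tau_*=\infty$. For a profile such as $w_k=k^{-2}$, small steps still drive the gradient to zero (see the proof of Corollary 1), but no constant step size guarantees saddle avoidance. For these protocols, the exponential forgetting supplied by a mixing time is necessary.

**The schedule must be oblivious.**

**Proposition 1.** *Let $f(y,z)=yz$ and $0<\alpha\le1/100$. A scheduler that sees the iterates, and delays the read of one coordinate by one step, can make gradient descent converge to the origin from a nonempty open set.*

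## 7 Conclusion

Applying the consensus decomposition of [1] to pairs of runs gives saddle avoidance under weak consistency, with the sharp threshold $\alpha L\tau_*=1$. Sharpness is in the worst case over $f$, and we do not decide the endpoint. The step size in Theorem 2 is not claimed to be optimal, and Assumption 2 excludes sampling blocks with replacement. As in the sequential theory, the results do not bound the time needed to escape.

# Supplementary Material

We write $a=\alpha L$. We will use that $1-2^{-x}\ge x/2$ for $x\in[0,1]$.

### Proof of Lemma 1

Since $M_t\iota=\iota$ and $M_\infty S_s=\iota$, unrolling the recursion gives

$$X_t-\iota x_t=\sum_{k=1}^t(M_{t-1}\cdots M_{t-k}-M_\infty)S_{t-k}\Delta_{t-k}.$$

Applying $P_{t,i}$ gives (1). The operator in parentheses has norm at most $\xi(1+\xi)2^{-\lfloor k/t_{\rm mix}\rfloor}$, which is Lemma 1 of [1]. Indeed, $\|I-M_\infty\|\le1+\xi$, each full block of $t_{\rm mix}$ operators contributes a factor $\frac12$, and the remaining operators contribute at most $\xi$.

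Put $\theta=2^{-1/t_{\rm mix}}$ and $b'=b\xi(1+\xi)$, so that $w_k\le2b'\theta^k$. Then

$$F\Big(\frac{1-\theta}2\Big)\le\frac{2+4b'}{1-\theta}\le(4+8b')\,t_{\rm mix}.\qquad\blacksquare$$

### Proof of Lemma 2

Choose $\varepsilon'\in(0,1)$ with $aF(\varepsilon')<1$. On $(0,\varepsilon']$ the function $F$ is finite, continuous and convex, and it tends to infinity at $0$. So $aF(\varepsilon)=1$ for some $\varepsilon<\varepsilon'$. Convexity gives

$$0>F'(\varepsilon)=-\varepsilon^{-2}+\sum_kkw_k\rho^{-k-1},$$

and hence $\chi<1$.

Suppose $\|\delta_s\|\le\varepsilon\|v_s\|$ for all $s<t$. Then $\|v_{s+1}\|\ge\rho\|v_s\|$ for $s<t$, so $\|\delta_{t-k}\|\le\varepsilon\rho^{-k}\|v_t\|$ for $k\ge1$. By (3),

$$\|\delta_t\|\le a\Big(1+\varepsilon\sum_kw_k\rho^{-k}\Big)\|v_t\|=\varepsilon\|v_t\|.$$

This completes the induction. Invertibility follows from $\|v_t\|\ge\rho^t\|v_0\|$. $\blacksquare$

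### Proof of Lemma 3

We show that each part holds for all sufficiently small $\mu\le L/2$. The positive constants $c,c_1,C,C_1$ below depend only on $\alpha,L,w,B$.

**Part (a): one step.** Define

$$n_t=\sum_kN_{t,k}\delta_{t-k},\quad g_t=H_tv_t-n_t,\quad\kappa_t=\alpha g_t^\top D_tg_t,\quad h_t=\sum_kw_k\rho^k\|\delta_{t-k}\|^2.$$

From $\delta_t=-\alpha D_tg_t$, the Cauchy–Schwarz inequality and the definition of $R_t$,

$$\langle g_t,\delta_t\rangle=-\kappa_t,\quad\|\delta_t\|^2\le\alpha\|D_t\|\kappa_t,\quad\|n_t\|^2\le L^2Wh_t,\quad R_{t+1}-R_t\le W\|\delta_t\|^2-h_t.\tag{4}$$

In particular, $\langle n_t,\delta_t\rangle\le\frac L2(h_t+W\|\delta_t\|^2)$. For $t\ge t_1$, the vector $(H+\mu I)v_t$ is within $2\mu\|v_t\|$ of $g_t+n_t$. Expanding $Q_{t+1}$ therefore gives

$$Q_{t+1}-Q_t\le-\kappa_t+\Big(LW+\frac{\zeta LW}2+\frac{L+\mu}2\Big)\|\delta_t\|^2-\frac{\zeta L}2h_t+2\mu\|v_t\|\|\delta_t\|.$$

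The coefficient of $\|\delta_t\|^2$ is at most $L(W+1)$. Also $\|\delta_t\|^2\le\alpha\kappa_t$ and $a(W+1)<aF(\varepsilon)=1$. Hence

$$Q_{t+1}-Q_t\le-c(\kappa_t+h_t)+2\mu\|v_t\|\|\delta_t\|.\tag{5}$$

**Part (a): one window.** Let $J=\{t,\dots,t'-1\}$ be a window with $t\ge t_1$, and put $\mathcal E=\sum_{s\in J}(\kappa_s+h_s)$. By (4) and Cauchy–Schwarz,

$$\ell:=\sum_{s\in J}\|\delta_s\|\le\sqrt{\alpha B\mathcal E}.\tag{6}$$

Sum (5) over $J$ and use $\|v_s\|\le\|v_t\|+\ell$. For small $\mu$, Young's inequality gives

$$Q_{t'}-Q_t\le-c\mathcal E+2\mu\ell(\|v_t\|+\ell)\le-\tfrac c2\mathcal E+C\mu^2\|v_t\|^2.$$

For $s\in J$ we have $Hv_t=g_s+n_s+H_s(v_t-v_s)+(H-H_s)v_t$. By Assumption 2, (4) and (6),

$$\|Hv_t\|^2\le\sum_{s\in J}\|D_s^{1/2}Hv_t\|^2\le4\big(\alpha^{-1}+L^2W+\alpha L^2B^2\big)\mathcal E+4B\mu^2\|v_t\|^2.\tag{7}$$

Combining the last two displays,

$$Q_{t'}-Q_t\le-c_1\|Hv_t\|^2+C_1\mu^2\|v_t\|^2.$$

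Let $\lambda$ be the smallest absolute value of a nonzero eigenvalue of $H$. Then $-\|Hv\|^2\le\lambda v^\top Hv$ for all $v$. If $C_1\mu\le c_1\lambda$, it follows that

$$Q_{t'}-Q_t\le c_1\lambda\,v_t^\top(H+\mu I)v_t\le2c_1\lambda Q_t,$$

where the last step uses $R_t\ge0$. So if $Q_t<0$, then $Q$ tends to $-\infty$ along the starts of later windows. Since $Q_s\ge-\frac L2\|v_s\|^2$, the solution is unbounded.

**Part (b).** Let $\hat v$ be a unit vector with $H\hat v=-\gamma\hat v$, where $0<\gamma\le L$. By Lemma 2, for each $t$ there is a solution with $v_t=\hat v$. For that solution put $b_j^{(t)}=\|\delta_{t-j}\|$ for $j\ge1$. Lemma 2 gives

$$b_j^{(t)}\le\bar b_j:=\varepsilon\rho^{-j}.$$

We improve this bound by the factor $\theta=(\gamma+\mu)/L$ in the limit $t\to\infty$. Define an order-preserving linear operator on sequences by

$$(\mathcal Tb)_j=a\Big(\sum_{i=1}^jb_i+\sum_{k\ge1}w_kb_{j+k}\Big).$$

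Substitute $v_{t-j}=\hat v-\sum_{i=1}^j\delta_{t-i}$ into (3) at time $t-j$. If $t-j\ge t_1$, then $\|H_{t-j}\hat v\|\le\gamma+\mu$, so

$$b_j^{(t)}\le\theta a+(\mathcal Tb^{(t)})_j.$$

Let $b_j=\limsup_{t\to\infty}b_j^{(t)}$. The reverse Fatou lemma, with $\bar b$ as the dominating sequence, gives $b\le\theta a+\mathcal Tb$. On the other hand,

$$(\mathcal T\bar b)_j=a(\rho^{-j}-1+\varepsilon W\rho^{-j})=\bar b_j-a.$$

Thus $z=(b-\theta\bar b)_+$ satisfies $z\le\mathcal Tz$.

Take $\varepsilon'>\varepsilon$ from the proof of Lemma 2, and consider the norm $\sup_j(1-\varepsilon')^j|z_j|$. The sequence $z$ has finite norm because $z\le\bar b$. The operator $\mathcal T$ has norm at most $aF(\varepsilon')<1$. Hence $z=0$, that is, $b\le\theta\bar b$.

Finally,

$$\sum_kw_k\rho^k\sum_{j=1}^k\bar b_j^2\le\varepsilon^2\sum_kkw_k\rho^{-k}=\chi.$$

A second use of the reverse Fatou lemma gives $\limsup_tR_t\le\theta^2\chi$ for the chosen solutions. Therefore

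$$\limsup_{t\to\infty}2Q_t\le-\gamma+\mu+(1+\zeta)\chi\,\frac{(\gamma+\mu)^2}{L}.$$

This is negative for small $\mu$, because $\gamma\le L$ and $(1+\zeta)\chi<1$. $\blacksquare$

### Proof of Lemma 4

Suppose $A$ has positive measure, and let $x\in A$ be a Lebesgue density point. Apply Lemma 3(b) to the linear system whose coefficients belong to the pair $(x,x)$. This gives a window start $t\ge t_1$ and a solution with $Q_t<0$. By homogeneity we may take $\|v_0\|=1$.

Because $x$ is a density point, $A$ meets every open cone with vertex $x$ arbitrarily close to $x$. So there are $x^{(j)}\in A\setminus\{x\}$ with

$$x^{(j)}\to x,\qquad\frac{x^{(j)}-x}{\|x^{(j)}-x\|}\to v_0.$$

For fixed $t$, the value $Q_t$ is a quadratic form in the initial vector, and it depends continuously on finitely many coefficients. So for large $j$, the difference of the runs from $x^{(j)}$ and $x$ has $Q_t<0$. By Lemma 3(a) this difference is unbounded, a contradiction. $\blacksquare$

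### Proof of Theorem 1

For each strict saddle $z$, take $\mu$ from Lemma 3 with $H=\nabla^2f(z)$. Choose a closed ball $\mathcal B_z$ centered at $z$ such that

$$\sum_i\sup_{y\in\mathcal B_z}\|\nabla^2f_i(y)-\nabla^2f_i(z)\|\le\mu.$$

As in [3], Lindelöf's lemma gives countably many of these balls whose interiors cover all strict saddles.

Let $A(z,t_1)$ be the closed set of starting points for which $x_t$ and all $u_{t,i}$ lie in $\mathcal B_z$ for every $t\ge t_1$. The difference of two such runs is bounded and solves (3). Its coefficients are continuous in the starting points, because each $f_i$ is $C^2$. Since $\mathcal B_z$ is convex, $\|H_t-H\|\le\mu$ for $t\ge t_1$. By Lemma 4, $A(z,t_1)$ is null.

If $x_t$ converges to a strict saddle, then $\Delta_t\to0$. Since $\sum_kw_k<\infty$, the views have the same limit. So $x_0$ lies in one of countably many sets $A(z,t_1)$. $\blacksquare$

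### Proof of Corollary 1

Define $R_t,h_t,\kappa_t$ as before, now with $\Delta_t$ in place of $\delta_t$, with $g_t=\sum_i\nabla f_i(u_{t,i})$, and with $n_t=\nabla f(x_t)-g_t$. Then $\|n_t\|\le L\sum_kw_k\|\Delta_{t-k}\|$, so (4) holds. Put $\Phi_t=f(x_t)+\frac{(1+\zeta)L}2R_t$. Smoothness and the computation leading to (5) give

$$\Phi_{t+1}\le\Phi_t-c(\kappa_t+h_t).$$

By coercivity, the run is bounded and $\sum_t(\kappa_t+h_t)<\infty$. By (6), the path length within a window tends to zero. At a window start $t$, write $\nabla f(x_t)=g_s+n_s+(\nabla f(x_t)-\nabla f(x_s))$. The argument for (7) then gives $\|\nabla f(x_t)\|^2\le C\mathcal E$.

Hence $\nabla f(x_t)\to0$ and $\Delta_t\to0$. The limit set of the run is therefore a connected set of critical points, and so it is a single point. By Theorem 1, this point is a local minimizer for almost every $x_0$. $\blacksquare$

For the remark in Section 6, take $D_t=I$ and repeat the first computation with $\rho=1$ and $\zeta=0$. It gives

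$$\Phi_{t+1}\le\Phi_t-\Big(\frac1\alpha-\frac L2-L\sum_kw_k\Big)\|\Delta_t\|^2.$$

So $\nabla f(x_t)\to0$ whenever $f$ is bounded below and $\alpha L(\frac12+\sum_kw_k)<1$.

### Proof of Theorem 2

Write $T=t_{\rm mix}$ and $\beta=2^{-1/(2T)}$, so that $(1-\beta)^{-1}\le4T$. For an array $Z$, let $\bar Z$ be its mean row and put $|Z|=\frac1n\sum_i\|Z_i\|$. If $\bar Z=0$, then

$$|C_{t-1}\cdots C_sZ|\le2^{-\lfloor(t-s)/T\rfloor}|Z|\le2\beta^{2(t-s)}|Z|.\tag{8}$$

For scalar rows this is the usual total variation contraction. For vector rows, apply the scalar bound to the projection on each unit vector and average over the sphere.

**Consensus decomposition.** Put $x_t=\bar Z_t$. Column stochasticity gives $\bar Y_t=\bar G_t$ and $\bar\phi_t=1$, so $x_{t+1}=x_t-\alpha\bar G_t$. With $G_{-1}=0$, define the mean-zero arrays

$$E_t=Z_t-\phi_tx_t,\quad\tilde Y_t=Y_t-\phi_t\bar G_t,\quad\Gamma_t=G_t-G_{t-1}-\phi_t(\bar G_t-\bar G_{t-1}).$$

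They satisfy $E_{t+1}=C_t(E_t-\alpha\tilde Y_t)$ and $\tilde Y_{t+1}=C_t\tilde Y_t+\Gamma_{t+1}$, with $E_0=0$ and $\tilde Y_0=\Gamma_0$. Therefore

$$E_t=-\alpha\sum_{s<t}(t-s)\,C_{t-1}\cdots C_s\Gamma_s.\tag{9}$$

These identities are linear. From now on, $E,G,\Gamma$ denote differences between two runs. With $v_s=x'_s-x_s$ and the averaged Hessians $H_{s,i}$ of Section 4,

$$G_{s,i}=H_{s,i}(v_s+E_{s,i}/\phi_{s,i}).\tag{10}$$

**Response to an input.** Freeze the matrices $H_{s,i}$. Then (9) and (10) define $E_t$ as a linear function of an arbitrary input sequence $(v_s)_{s<t}$. Put

$$e_t=\frac{|E_t|}\nu,\qquad r_s=\frac1{nL}\sum_i\|H_{s,i}v_s-H_{s-1,i}v_{s-1}\|,\qquad\sigma_t=\sum_{s<t}\beta^{t-s}r_s,$$

where quantities at time $-1$ are zero. We have $|\Gamma_s|\le2|G_s-G_{s-1}|\le2L(r_s+e_s+e_{s-1})$. By (8), (9) and the bound on $\alpha$,

$$e_t\le\frac1{64T^2}\sum_{k=1}^tk\beta^{2k}(r_{t-k}+e_{t-k}+e_{t-k-1}).$$

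We claim that

$$e_t\le\sigma_t/(8T).\tag{11}$$

Since $k\beta^k\le4T$, the terms in $r$ contribute at most $4T\sigma_t$ to the sum. By induction and $\sigma_{t-k}\le\beta^{-k}\sigma_t$, the terms in $e$ contribute at most $2(1-\beta)^{-2}\sigma_t/(8T)\le4T\sigma_t$. This proves (11).

Consider an input equal to $y$ for $s\le t-k$ and zero afterwards. It has $r_s\le2\|y\|$ for $s\le t-k+1$ and $r_s=0$ later. So (11) gives $e_t\le\beta^{k-1}\|y\|$. In particular, the constant input $y$ gives $e_t\le\|y\|$.

**Reduction to Lemma 4.** The actual input is

$$v_s=v_t-\sum_{k=1}^t\delta_{t-k}\mathbf 1\{s\le t-k\}.$$

Moreover $\delta_t=-\alpha\bar G_t$. By (10), $\bar G_t$ equals $\frac1n\sum_iH_{t,i}v_t$ plus a linear function of $E_t$ of norm at most $Le_t$. By linearity, $v_t$ solves a recursion of the form (3) with

$$D_t=I,\qquad\|H_t\|\le2L,\qquad\|N_{t,k}\|\le L\beta^{k-1}\le2L\beta^k.$$

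Here $H_t$ is $\frac1n\sum_iH_{t,i}$ plus the contribution of the constant input. This is a $(2L,w)$-system with $w_k=\beta^k$, and its coefficients are continuous in the starting points. Its effective staleness is $(1+\sqrt\beta)^2/(1-\beta)\le16T$. Since $\nu\le1$, we have $2\alpha L\tau_*<1$.

For a strict saddle $z$, take $\mu$ from Lemma 3 for this system and $H=\nabla^2f(z)$. Choose a closed ball around $z$ on which $\|\nabla^2f_i-\nabla^2f_i(z)\|\le\mu/3$ for every $i$. Suppose all views of both runs lie in this ball from time $t_0$ on. The consensus states then lie there too, since they are convex combinations of the views.

For the constant input $y$, we now have $r_s\le2\mu\|y\|/(3L)$ when $s>t_0$. By (11), $e_t\le(\mu/(3L)+\beta^{t-t_0})\|y\|$. Hence

$$\|H_t-H\|\le2\mu/3+L\beta^{t-t_0}\le\mu$$

for all $t$ beyond a time $t_1$ that does not depend on the pair of runs. By Lemma 4, the closed set of such starting points is null. The countable covering from the proof of Theorem 1 finishes the argument. $\blacksquare$

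### Proof of Theorem 3

Put $S=\sum_{k\ge1}w_k$. We build a function in which one coordinate acts as a clock. The other coordinate sees positive curvature until a time $T$ and negative curvature afterwards. We tune the positive curvature so that this coordinate lands on a decaying solution.

**Step 1: positive curvature forces a sign change.** Let $V_t(b)$ be the scalar run from $V_0=1$ on the quadratic with curvature $b/\alpha$ and minimizer $0$. Its decrements $p_t=V_t-V_{t+1}$ satisfy

$$p_t=b\Big(V_t+\sum_{k=1}^tw_kp_{t-k}\Big).$$

Fix $b_0\in(0,\alpha L)$ with $b_0\tau_*>1$, and suppose $V_t(b_0)>0$ for all $t$. Then $q_t=p_t/V_t$ lies in $[b_0,1)$, and

$$q_t=b_0\Big(1+\sum_{k=1}^tw_kq_{t-k}\prod_{j=1}^k(1-q_{t-j})^{-1}\Big).$$

Let $q=\liminf_tq_t$. Since $w_1>0$, this identity rules out $q=1$. Fatou's lemma then gives $q\ge b_0qF(q)$, which contradicts $b_0\tau_*>1$.

So we can fix $T$ with $w_T<1$ and $\min_{t<T}V_t(b_0)\le0$. Let $b_1\in(0,b_0]$ be the least $b\ge0$ with $\min_{t<T}V_t(b)\le0$. By continuity, this minimum equals zero at $b_1$. There $p_0>0$, and $p_t\ge b_1w_1p_{t-1}>0$ for $1\le t<T$. Hence $V_{T-1}(b_1)=0$ and $V_T(b_1)<0$.

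**Step 2: a decaying continuation under negative curvature.** Let $g\in(0,\alpha L)$ satisfy $4gS\le1$. Given increments $\delta_0,\dots,\delta_{T-1}$, consider for $t\ge T$ the equations

$$n_t=\sum_{k=1}^tw_k\delta_{t-k},\qquad y_t=g\sum_{s\ge t}(1+g)^{t-s-1}n_s,\qquad\delta_t=g(y_t-n_t).$$

We have $\|y\|_1\le\|n\|_1\le S\|\delta\|_1$. So the equations define a contraction on $(\delta_t)_{t\ge T}\in\ell^1$, with factor $2gS\le\frac12$. Its fixed point is linear in the given increments and satisfies

$$y_t\to0,\qquad y_{t+1}-y_t=\delta_t,\qquad|y_T|\le2gS\sum_{t<T}|\delta_t|.$$

Take $\delta_t=-p_t(b)$ for $t<T$. The continuous function $V_T(b)-y_T(b)$ equals $1$ at $b=0$. For small $g$, it is negative at $b_1$. So it vanishes at some $b\in(0,b_1)$.

Put $h=b/\alpha$ and $\gamma=g/\alpha$, both less than $L$. The scalar run from $1$ that sees curvature $h$ for $t<T$ and $-\gamma$ for $t\ge T$ equals $y_t$ from time $T$ on. It therefore tends to zero and has bounded views.

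**Step 3: the clock.** Choose $b'\in(0,\min(1,\alpha L))$ with $4b'S\le\frac18$ and $(1-b')^T\ge\frac12$. Let $X_t$ be the scalar run from $1$ with curvature $h'=b'/\alpha$, and let $U_t$ be its view. Then

$$X_{t+1}=(1-b')X_t+b'(X_t-U_t),\qquad|X_t-U_t|\le b'\sum_{k=1}^tw_k|U_{t-k}|.$$

Induction gives $|U_t|\le2$ and $|U_t-(1-b')^t|\le4b'S\le\frac18$. The same relations give $\limsup|U_t|\le2b'S\limsup|U_t|$. So $U_t\to0$ and $X_t\to0$.

Let $t_*>T$ be the first time with $(1-b')^{t_*}\le\frac18$. Before $t_*$ we have $U_t>0$, so $X_t$ strictly decreases up to time $t_*$. With $w_0=1$,

$$U_t=\sum_{k\ge0}(w_k-w_{k+1})X_{\max(t-k,0)}.$$

Thus $U_t$ is nonincreasing up to $t_*$, and $w_T<1$ gives $U_T<U_{T-1}$. For $t\ge t_*$ we have $U_t\le\frac14<\frac38\le U_T$. So there are numbers $s_1,s_2$ with

$$0<\sup_{t\ge T}U_t<s_1<s_2<\min_{t<T}U_t.$$

**Step 4: the function.** Take a smooth $c:\mathbb R\to[-\gamma,h]$ equal to $-\gamma$ on $(-\infty,s_1]$ and to $h$ on $[s_2,\infty)$. Take a smooth $\psi$ with $\psi(z)=z^2/2$ on $[-1,1]$, with $|\psi''|\le1$, and with $\psi'$ compactly supported. Define

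$$f(y,z)=\tfrac12h'y^2+c(y)\,\sigma^2\psi(z/\sigma).$$

This function is bounded below. As $\sigma\to0$, its Hessian is $\operatorname{diag}(h',\,c(y)\psi''(z/\sigma))+O(\sigma)$, uniformly on the plane. Since $h,h',\gamma<L$, we can fix $\sigma>0$ with $\|\nabla^2f\|\le L$. The origin is a critical point with Hessian $\operatorname{diag}(h',-\gamma)$.

Start at any $(y_0,z_0)$ sufficiently close to $(1,0)$. By induction, the first coordinate is $y_0$ times the run of Step 3, and the second is $z_0$ times the run of Step 2. Indeed, the first coordinate of the resulting view exceeds $s_2$ for $t<T$ and is below $s_1$ afterwards, while the second stays in $[-\sigma,\sigma]$. The gradient at such a view $(y,z)$ is $(h'y,hz)$ for $t<T$ and $(h'y,-\gamma z)$ afterwards, as required. All these runs converge to the origin. $\blacksquare$

### Proof of Proposition 1

Put $s_t=y_t+z_t$ and $r_t=y_t-z_t$. Start in the open set $|r_0|<\alpha s_0/20$, and take one exact gradient step. At $t=1$ the following invariant holds:

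- $s_t>0$ and $|r_t|\le\alpha s_t/10$;
- the last decrements $y_{t-1}-y_t$ and $z_{t-1}-z_t$ lie in $[\alpha s_t/3,\ \alpha s_t]$.

If $r_t\ge0$, the scheduler supplies the view $(y_t,z_{t-1})$. Otherwise it supplies $(y_{t-1},z_t)$. By symmetry, consider the first case.

Both coordinates of the view lie in $[0.49s_t,\,0.52s_t]$. So $(1-2\alpha)s_t\le s_{t+1}\le(1-0.98\alpha)s_t$, and the new decrements satisfy the invariant. Also

$$r_{t+1}=(1+\alpha)r_t-\alpha(z_{t-1}-z_t),$$

which gives

$$-\alpha^2s_t\le r_{t+1}\le\frac\alpha{10}\Big(1-\frac{7\alpha}3\Big)s_t.$$

Hence $|r_{t+1}|\le\alpha s_{t+1}/10$. The invariant holds for all $t\ge1$, so $s_t$ and $r_t$ tend to zero. $\blacksquare$
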